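# A SHORT CONVERGENCE PROOF FOR THE 45-DEGREES ALGORITHM

Claude

*Autonomous unpublished manuscript*

### CONTINUOUS ORDER QUANTITY $(s,S)$ POLICIES WITH CONVEX COSTS

**Abstract**

Bázsa and den Iseger (2001) introduced the 45-degrees algorithm for $(s,S)$ policies with continuous demand. Their main theorem says that its local search converges monotonically to a local minimum of the average cost and passes no stationary point on the way. We give a short proof, assuming a positive ordering cost, a convex coercive cost rate and a demand density. The proof rests on one observation: the average cost has decreasing differences in $S-s$ and $S$. Monotone convergence to the first stationary point in the direction of descent follows for every starting point. For a nonstationary start, the limit is a local minimum provided that it is a local extremum of the cost optimized over $s$. The original proof takes this proviso for granted, and we show by an example that it cannot be removed. We also prove that the full algorithm, with exact subroutines, finds an optimal policy if the proviso holds at all stationary points, the local minima are finite in number, and there are no ties in cost.

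## 1. Introduction

This article gives a short proof of the convergence theorem for the 45-degrees algorithm, Theorem 4.6 of Bázsa and den Iseger (2001). We refer to that paper as BI.

Veinott and Wagner (1965) bounded the optimal parameters of an $(s,S)$ policy, and Zheng and Federgruen (1991) found a fast way to enumerate them for discrete demand. For continuous demand, Federgruen and Zipkin (1985) used policy iteration. The obstacle in both settings is that the average cost $C(s,S)$ can have several local minima. Sahin (1982) ruled this out for linear costs and a concave renewal function. BI allow several minima and move between them with a local search, LM. Their analysis, the only earlier proof of the theorem known to us, differentiates two implicitly defined curves $\phi$ and $\psi$, bounds their slopes, and computes the Hessian of $C$ where they meet.

We use instead the coordinates $q=S-s$ and $S$, in which LM minimizes over the two variables in turn. Two facts then suffice.

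(a) The best $q$ for a given $S$ is nondecreasing in $S$.

(b) If raising $S$ lowers the cost for one $q$, it does so for every larger $q$.

Suppose that LM takes a step to the right. By (a), every point it passes has a best $q$ at least as large as the one used for the step. By (b), moving right is still profitable at each of these points. So none of them is stationary, and the search never turns back. The underlying principle, that decreasing differences make alternating optimization monotone, is due to Topkis (1978, 1979). Our contribution is to apply it to this algorithm. No result of Topkis or BI is used as a premise.

One clause of the original theorem needs a correction. BI assert that every stationary point of $\phi$ is a maximum or a minimum, and deduce that the limit of LM is a local minimum of $C$. Both statements can fail (Example 4.5). We therefore make the first an explicit hypothesis for that clause. The other clauses are proved without it.

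The proof of the main theorem consists of Lemmas 2.1, 2.2 and 3.1 and Section 4.1. Section 4.2 deduces the correctness of the global search, under finiteness and no-tie conditions, and Section 4.3 examines the extremum hypothesis. We consider continuous demand and exact arithmetic, and do not discuss numerical tolerances or rates of convergence.

## 2. The model and the marginal cost condition

The individual demands are independent copies of a positive random variable $Y$ with a density. Their renewal measure $U(dt)$ has a unit atom at $0$ and a density $m$ on $(0,\infty)$. We write $U(q)=U([0,q])\ge 1$. The ordering cost is $K>0$.

The cost rate $c:\mathbb R\to\mathbb R$ is convex, and $c(x)\to\infty$ as $|x|\to\infty$. Let $s^*$ be its smallest minimizer and $c'$ its right derivative. Thus $c'<0$ on $(-\infty,s^*)$ and $c'\ge0$ on $[s^*,\infty)$. BI leave the growth at $+\infty$ implicit. Without it, $c$ is constant on $[s^*,\infty)$ and no optimal policy exists.

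The average cost of a policy with $s\le S$ is $C(s,S)=J(S-s,S)$, where

$$J(q,S)=\frac{K+\int_{[0,q]}c(S-t)\,U(dt)}{U(q)},\qquad q\ge0. \tag{2.1}$$

The function $J$ is continuous. Each $J(q,\cdot)$ is convex and tends to $\infty$ at both ends of the line.

The algorithm chooses $s$ by the marginal cost condition $C(s,S)=c(s)$. The first lemma justifies this condition, which goes back to the work of Federgruen and Zipkin and of Zheng and Federgruen, and proves fact (a).

**Lemma 2.1.** *For each $S$, the equation $J(q,S)=c(S-q)$ has exactly one solution $q=Q(S)$. It minimizes $J(\cdot,S)$ and satisfies $S-Q(S)<s^*$. The function $Q$ is continuous and nondecreasing.*

*Proof.* Since $c(S-u)-c(S-q)=\int_u^q c'(S-t)\,dt$, Fubini's theorem gives

$$A(q,S):=U(q)\bigl(J(q,S)-c(S-q)\bigr)=K+\int_0^q c'(S-t)\,U(t)\,dt. \tag{2.2}$$

As a function of $q$, this starts at $K>0$, is nondecreasing while $S-q\ge s^*$, and afterwards decreases strictly to $-\infty$. So it has a single zero $Q(S)$, with $S-Q(S)<s^*$. It is positive before this zero and negative after it.

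This strict change of sign and the continuity of $A$ make $Q$ continuous. Since $c'$ is nondecreasing, $A$ is nondecreasing in $S$, and hence so is $Q$. Finally, $J(\cdot,S)$ is locally absolutely continuous, and (2.1) gives

$$\partial_qJ(q,S)=-m(q)A(q,S)/U(q)^2\quad\text{for almost every }q. \tag{2.3}$$

Thus $J(\cdot,S)$ is nonincreasing before $Q(S)$ and nondecreasing after it. □

Fact (b) is a consequence of the next lemma.

**Lemma 2.2.** *If $x<y$, then $J(q,y)-J(q,x)$ is nonincreasing in $q$.*

*Proof.* The term $K$ cancels, leaving the $U$-average of $c(y-t)-c(x-t)$ over $t\in[0,q]$. By convexity this function of $t$ is nonincreasing, so enlarging $q$ cannot raise its average. □

Define the best reorder level and the corresponding cost by

$$\phi(S)=S-Q(S),\qquad g(S)=\min_{q\ge0}J(q,S)=J(Q(S),S)=c(\phi(S)).$$

Both functions are continuous. Since $\phi<s^*$, we have $g(x)<g(y)$ if and only if $\phi(x)>\phi(y)$. In particular, the local minima of $g$ are the local maxima of $\phi$.

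We call $S$ **stationary** if it minimizes the convex function $J(Q(S),\cdot)$.

**Remark 2.3.** This is the usual notion when $c$ is differentiable and $m$ is continuous and positive. Indeed, by (2.3), the gradient of $C$ then vanishes at a point with $s<S$ exactly when $s=\phi(S)$ and $S$ is stationary. BI write $h(s,S)$ for $(\partial_SJ)(S-s,S)$ and define $\psi$ by $h(\psi(S),S)=0$. In their notation, stationarity reads $\phi(S)=\psi(S)$.

## 3. Bounds for the order-up-to level

The first bound keeps the local search in a compact interval.

**Lemma 3.1.** *Every set $\{S:g(S)\le\gamma\}$ is bounded. In particular, $g$ attains its minimum.*

*Proof.* Let $g(S)\le\gamma$, and let $\lambda$ be the length of the interval $\{c\le\gamma\}$. Any interval of length $\lambda$ has $U$-measure at most $U(\lambda)$, as one sees by counting from the first renewal in it. Keeping only the atom at $0$ and the negative part of the integrand, we obtain

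$$0\ \ge\ \int_{[0,Q(S)]}\bigl(c(S-t)-\gamma\bigr)U(dt)\ \ge\ c(S)-\gamma-(\gamma-\min c)\,U(\lambda).$$

This bounds $c(S)$, and therefore $S$. □

The next lemma is needed only for the global search. Its bounds are those of Veinott and Wagner (1965) and Zheng and Federgruen (1991), and the renewal argument is essentially that of BI's Lemma 3.2.

**Lemma 3.2.** *The function $g$ is strictly decreasing on $(-\infty,s^*]$. Every global minimizer $S$ of $g$ satisfies $c(S)\le g(S)$.*

*Proof.* For $x<y\le s^*$, formula (2.1) gives $g(y)\le J(Q(x),y)<J(Q(x),x)=g(x)$.

Now let $S$ minimize $g$, and put $\gamma=g(S)$ and $s=\phi(S)$. Define
$$W(x)=\int_{[0,x-s]}(c(x-t)-\gamma)\,U(dt)\quad\text{for }x\ge s,$$
and $W(x)=0$ for $x<s$. No policy costs less than $\gamma$, so $W\ge-K$, with equality at $S$. Conditioning on the first demand gives

$$-K=W(S)=c(S)-\gamma+\mathbb E\,W(S-Y)\ \ge\ c(S)-\gamma-K. \qquad\square$$

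## 4. Convergence of the algorithm

### 4.1. Looking for a local minimum

The local search of BI is the following iteration.

**Subroutine LM($S_0$).** For $k=0,1,2,\dots$:

1. Solve $C(s_k,S_k)=c(s_k)$ for $s_k$.
2. Find a minimizer $t_k$ of $t\mapsto C(s_k+t,S_k+t)$.
3. Put $S_{k+1}=S_k+t_k$.

The output is $\lim S_k$. BI work with a unique minimizer in step 2. If there are several, we take the one nearest to $0$. In our coordinates, therefore,

$$S_{k+1}\text{ is the minimizer of }J(Q(S_k),\cdot)\text{ nearest to }S_k. \tag{4.1}$$

In particular, $S_{k+1}=S_k$ exactly when $S_k$ is stationary, and the sequence is constant from then on.

**Theorem 4.1.** *Under the assumptions of Section 2, the following hold for every $S_0$.*

1. *The sequence $(S_k)$ converges monotonically to a stationary point $\bar S$.*
2. *The closed interval between $S_0$ and $\bar S$ contains no other stationary point, and $g(S)$ decreases strictly as $S$ moves from $S_0$ to $\bar S$.*
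3. *If $S_0$ is not stationary and $\bar S$ is a local extremum of $\phi$, then $(\phi(\bar S),\bar S)$ is a local minimum of $C$.*

*Proof.* Suppose that $S_{k+1}>S_k$. By (4.1) and convexity, $J(Q(S_k),\cdot)$ is strictly decreasing on $(-\infty,S_{k+1}]$. For $x\ge S_k$ we have $Q(x)\ge Q(S_k)$, so Lemma 2.2 gives

$$J(Q(x),\cdot)\text{ is strictly decreasing on }(-\infty,S_{k+1}]\quad\text{for every }x\ge S_k. \tag{4.2}$$

Taking $x=S_{k+1}$ shows that $S_{k+2}\ge S_{k+1}$. Taking $S_k\le x<y\le S_{k+1}$ shows that

$$g(y)\le J(Q(x),y)<J(Q(x),x)=g(x).$$

Hence $g$ decreases strictly along the step, and no $x\in[S_k,S_{k+1})$ is stationary.

If $S_{k+1}<S_k$, the same two lemmas show that $J(Q(x),\cdot)$ is strictly increasing on $[S_{k+1},\infty)$ for every $x\le S_k$. The same conclusions follow with left and right exchanged.

Thus $(S_k)$ is monotone and $g(S_k)\le g(S_0)$. By Lemma 3.1 the sequence has a finite limit $\bar S$. Letting $k\to\infty$ in $J(Q(S_k),S_{k+1})\le J(Q(S_k),y)$, for each $y$, shows that $\bar S$ is stationary. The steps cover the interval from $S_0$ to $\bar S$, except possibly $\bar S$ itself, and $g$ is continuous. This proves 1 and 2.

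If $S_0$ is not stationary, then $\bar S\ne S_0$, and by 2 the point $\bar S$ is not a local maximum of $g$. Under the hypothesis of 3 it is therefore a local minimum of $g$. For $S$ near $\bar S$ and all $s\le S$ we get
$$C(s,S)\ge g(S)\ge g(\bar S)=C(\phi(\bar S),\bar S). \qquad\square$$

In particular, when started strictly between two consecutive stationary points, LM converges to one of them, the one towards which the cost decreases. This is the meaning of "closest" in BI's theorem.

### 4.2. Looking for the global minimum

To leave a local minimum, BI search for the next point where $\phi$ reaches a given level $\hat s$. They use one subroutine for each direction. In terms of $Q$, these return the limits of the following iterations.

**Subroutine ISL($x_0,\hat s$).** Put $x_{n+1}=\hat s+Q(x_n)$.

**Subroutine ISU($x_0,\hat s$).** Let $x_{n+1}$ be the largest $y\le x_n$ with $Q(y)=x_n-\hat s$.

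**Lemma 4.2.** *Let $\phi(z)=\hat s$. If $x_0<z$ and $\phi<\hat s$ on $[x_0,z)$, then ISL increases to $z$. If $x_0>z$ and $\phi<\hat s$ on $(z,x_0]$, then ISU is well defined and decreases to $z$.*

*Proof.* In the first case, $x\le\hat s+Q(x)\le\hat s+Q(z)=z$ for $x\in[x_0,z]$. In the second, $Q(z)\le x-\hat s\le Q(x)$ for $x\in[z,x_0]$, so $Q$ takes the value $x-\hat s$ on $[z,x]$. In both cases $x_{n+1}$ lies between $x_n$ and $z$. The limit satisfies $Q(x)=x-\hat s$, that is, $\phi(x)=\hat s$. Hence it is $z$. □

With exact subroutines, the algorithm of BI reads as follows.

**The algorithm.**

1. Put $a=\mathrm{LM}(s^*)$, and choose $b>a$ with $c(b)>g(a)$.
2. Let $u$ be the endpoint of $[a,b]$ with the larger value of $g$, and $v$ the other endpoint. Put $z=\mathrm{ISL}(u,\phi(v))$ if $u=a$, and $z=\mathrm{ISU}(u,\phi(v))$ if $u=b$.
3. If $z=v$, return $(\phi(v),v)$. Otherwise replace the endpoint $u$ by $\mathrm{LM}(z)$ and go to step 2.

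Ties must be excluded. If both endpoints are stationary and have equal cost, all three subroutines return their starting points and the interval stops shrinking.

**Corollary 4.3.** *Let $[a_0,b_0]$ be the interval chosen in step 1. Suppose that:*

- *every stationary point in it is a local extremum of $g$;*
- *the set $M$ of local minimum points of $g$ lying in it has $N<\infty$ elements;*
- *$g$ is one-to-one on $M\cup\{b_0\}$.*

*Then the algorithm returns a global minimizer of $C$ after at most $N$ calls of LM. Each call gives a strictly lower cost than the preceding one.*

*Proof.* By Lemma 3.2 and Theorem 4.1, LM cannot move left from $s^*$, and $g$ is strictly decreasing on $(-\infty,a_0]$. So the stationary point $a_0$ is not a local maximum, and $a_0\in M$. Every global minimizer $S$ of $g$ satisfies $S\ge a_0$ and $c(S)\le g(a_0)<c(b_0)$. Hence it lies in $[a_0,b_0]$.

Assume inductively that $[a,b]$ contains all global minimizers and has distinct endpoints in $M\cup\{b_0\}$. Then $g(u)>g(v)$. We treat $u=a$, the other case being its mirror image. By Lemma 4.2, $z$ is the first point of $(a,b]$ with $g(z)=g(b)$, and $g>g(z)$ on $[a,z)$. If $z=b$, then $b$ is the global minimizer.

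Otherwise let $w=\mathrm{LM}(z)$. Since $g$ decreases strictly from $z$ to $w$, the search can neither move left from $z$ nor reach $b$. Thus $z\le w<b$, and $g>g(w)$ on $[a,w)$. It follows that $[w,b]$ still contains all global minimizers. It also follows that $w$ is not a local maximum, so $w\in M$. Finally $g(w)\le g(b)$, and the inequality is strict because there are no ties.

Each call of LM therefore produces an element of $M$ cheaper than all earlier ones. □

### 4.3. Degenerate stationary points

This section is not used in the proofs above. It shows that, for piecewise smooth costs, the hypothesis in part 3 of Theorem 4.1 covers the case $\psi'\ne0$ analysed by BI, and that this case is typical. It then shows that the hypothesis cannot be dropped.

**Proposition 4.4.** *Suppose that $s^*$ is the only minimizer of $c$, that $c$ is $C^2$ on each of $(-\infty,s^*]$ and $[s^*,\infty)$, and that $m$ is continuous and positive on $(0,\infty)$. Then every stationary point $S>s^*$ with $\psi'(S)\ne0$ is a strict local extremum of $\phi$. For almost every $K>0$, all stationary points $S>s^*$ satisfy $\psi'(S)\ne0$.*

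*Proof.* On the region $s<s^*<S$, consider the $C^1$ functions

$$B(s,S)=A(S-s,S),\qquad H(s,S)=\int_{[0,S-s]}c'(S-t)\,U(dt)=U(S-s)\,h(s,S).$$

They satisfy

$$B_s=-c'(s)U(S-s)>0,\qquad B_S=H,\qquad H_s=-c'(s)m(S-s)>0.$$

The function $H(\cdot,S)$ is positive near $s^*$ and tends to $-\infty$ at $-\infty$. Its zero $\psi(S)$ is therefore unique and $C^1$ in $S$.

Put $\kappa(S)=K-B(\psi(S),S)$. By (2.2), $\kappa$ does not depend on $K$. Moreover $\kappa'=-B_s\psi'$. Differentiating $B(\phi(S),S)=0$ gives $\phi'=-H/B_s$ at $(\phi(S),S)$. Consequently the four numbers

$$\phi'(S),\qquad -H(\phi(S),S),\qquad \psi(S)-\phi(S),\qquad K-\kappa(S) \tag{4.3}$$

have the same sign, and they vanish exactly when $S$ is stationary. If $\psi'\ne0$ at such a point, then $\kappa'\ne0$, so $\phi'$ changes sign there.

The last assertion follows by applying to $\kappa$ the theorem of Sard (1942): the critical values of a $C^1$ function of one real variable form a null set. □

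If in addition $c'(s^*)=0$, then $\partial_SJ(q,S)<0$ for $q>0$ and $S\le s^*$, so all stationary points exceed $s^*$. In that case, for almost every $K$, LM reaches a local minimum from every nonstationary start. Exceptional values of $K$ do occur.

**Example 4.5.** Let $c(x)=x^2/2$, and let $Y$ be Erlang with $n$ phases and mean $1$. Then $U$ is real analytic on $[0,\infty)$ and the assumptions of Proposition 4.4 hold. Put
$$V(q)=\int_0^qU(t)\,dt,\qquad \rho=mV/U^2.$$
Solving $H=0$ parametrizes the graph of $\psi$ by $q>0$:

$$S=q-V/U,\qquad \psi=-V/U,\qquad \frac{dS}{dq}=\rho>0,\qquad \frac{d\psi}{dq}=\rho-1.$$

Hence $\kappa'$ has the sign of $1-\rho$. As $q\downarrow0$, both $\rho$ and $\kappa$ tend to $0$.

We claim that $\rho(1)>1$ for large $n$. First, $V(1)\ge1$. Second, $m(1)$ is at least the density of $Y$ at $1$, which is $n^ne^{-n}/(n-1)!$ and tends to $\infty$. Third, $U(1)\le\sum_{j\ge0}\mathbb P(Y\le1)^j$, which tends to $2$ by the central limit theorem.

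Fix such an $n$. By analyticity, $1-\rho$ has a first change of sign in $(0,1)$. At the corresponding point $\bar S$, the function $\kappa$ has a positive strict local maximum. Choose $K=\kappa(\bar S)$. By (4.3), $\bar S$ is an isolated stationary point, and $\phi'>0$ on both sides of it. Thus $g$ is strictly decreasing near $\bar S$.

By parts 1 and 2 of Theorem 4.1, LM started slightly below $\bar S$ converges monotonically to $\bar S$. Yet $C(\phi(S),S)<C(\phi(\bar S),\bar S)$ for all $S$ slightly above $\bar S$. The limit is not a local minimum, so Theorem 4.6 of BI is false without a proviso.

### 4.4. Comparisons with the proof of Bázsa and den Iseger

The algorithm and its 45-degree geometry are due to BI. The two proofs correspond as follows.

1. BI obtain the marginal cost condition from a second derivative test. They then prove $\phi'<1$ by implicit differentiation and an estimate for $h$. Here identity (2.2) gives both the condition and the monotonicity of $S-\phi(S)$.

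2. BI construct $\psi$ and prove $\psi'<1$ from the partial derivatives of $h$ and a curvature term $\Omega$, treating a kink of $c$ separately. Lemma 2.2 replaces all of this. Convexity for fixed $S-s$, also used by Sahin (1982), is read off from (2.1).

3. BI compare both curves with a secant and classify the limit through $\phi''$ and the Hessian of $C$. Here statement (4.2) gives the monotonicity of the iterates, the absence of stationary points, and strict descent along the whole path. The nature of the limit follows from that descent.

As a result, Theorem 4.1 needs neither differentiability nor strict convexity of $c$, and neither continuity nor positivity of $m$.

## References

BÁZSA, E. AND DEN ISEGER, P. 2001. *Optimal continuous order quantity $(s,S)$ policies: the 45-degrees algorithm.* Tinbergen Institute Discussion Paper TI 2001-102/4. A later version is Econometric Institute Report EI 2002-47. Our citations refer to the 2001 version.

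FEDERGRUEN, A. AND ZIPKIN, P. 1985. *Computing optimal $(s,S)$ policies in inventory models with continuous demands.* Advances in Applied Probability, 17(424–442).

SAHIN, I. 1982. *On the objective function behavior in $(s,S)$ inventory models.* Operations Research, 30(709–724).

SARD, A. 1942. *The measure of the critical values of differentiable maps.* Bulletin of the American Mathematical Society, 48(883–890).

TOPKIS, D.M. 1978. *Minimizing a submodular function on a lattice.* Operations Research, 26(305–321).

TOPKIS, D.M. 1979. *Equilibrium points in nonzero-sum $n$-person submodular games.* SIAM Journal on Control and Optimization, 17(773–787).

VEINOTT, A.F. AND WAGNER, H.M. 1965. *Computing optimal $(s,S)$ inventory policies.* Management Science, 11(525–552).

ZHENG, Y.-S. AND FEDERGRUEN, A. 1991. *Finding optimal $(s,S)$ policies is about as simple as evaluating a single policy.* Operations Research, 39(654–665).
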